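# A short proof of high-probability regret bounds for zeroth-order optimisation in $\ell_p$ geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the regret bound of Janz, El Mhamdi and Akhavan for $\ell_p$-regularised FTRL with $\ell_q$-Lipschitz losses and two-point gradient estimates sampled from an $\ell_r$-sphere. The proof covers all $p,q,r\in[1,\infty]$, holds uniformly in time, and recovers their constants. Two elementary inequalities replace the concentration theory of the original argument. One averages over an independent radius, and so reduces the cone measure to a product measure. The other bounds the square root of the quadratic variation by a sum, which can be absorbed into the noise martingale. The resulting bound is slightly stronger, and has a version with numerical constants in every geometry.

## 1 Introduction

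A zeroth-order method minimises a function from its values alone. For convex problems, the usual approach is to turn a random finite difference into a gradient estimate and pass it to a first-order algorithm (Nemirovski and Yudin, 1983; Flaxman et al., 2005). With two evaluations per round, the expected regret is governed by the second moment of this estimate (Duchi et al., 2015; Shamir, 2017; Akhavan et al., 2022).

High-probability guarantees also require control of the tails. Janz, El Mhamdi and Akhavan (2025), henceforth JEA, obtained such a guarantee for follow-the-regularised-leader (FTRL), with arbitrary $\ell_p$, $\ell_q$ and $\ell_r$ norms for the regulariser, the losses and the sampling. Their proof uses the spherical concentration theorems of Schechtman and Zinn (2000) and Naor (2007), a case analysis of beta moments, and two separate time-uniform concentration theorems. We know of no other proof of their result. The subsequent analysis of Ye (2026) concerns strongly convex losses in Euclidean geometry.

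We prove the JEA upper bound without these tools. Our contributions are the following.

1. We bound all moments of the finite difference using a one-dimensional Poincaré inequality and Jensen's inequality. The argument includes the cube $r=\infty$ and gives numerical constants, which the JEA bound lacks for finite $r\ne2$.
2. We control the quadratic variation and the estimation noise together, with one exponential moment calculation. This improves the lower-order factor $\log(n/\delta)^{3/2}$ to $\log\log n+\log(1/\delta)$.

Only textbook facts are used without proof: polar integration, the divergence theorem, and the inequalities of Ville, Efron–Stein and Wirtinger. The lower bounds of JEA are a separate result, which we do not revisit.

## 2 Problem setup and main results

Fix $d\ge2$, $L>0$ and $p,q,r\in[1,\infty]$, and write $p^*$ for the conjugate exponent of $p$. Let $f_1,f_2,\dots$ be independent and identically distributed random functions on $\mathbb R^d$, each $L$-Lipschitz for $\|\cdot\|_q$. Only their mean $F(x)=\mathbb Ef_1(x)$ is assumed convex. In round $t$, the learner chooses $x_t$ in a compact convex set $\Theta$ and observes two values of $f_t$. With $u^\star$ a minimiser of $F$ on $\Theta$, the regret is
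$$R_n=\sum_{t=1}^n\big(F(x_t)-F(u^\star)\big).$$

### 2.1 Cone measure gradient estimates

Let $U$ be uniform on the unit $\ell_r$ ball $B_r^d$. The *cone measure* is the law of $U/\|U\|_r$, and $\zeta$ always denotes a vector with this law. The normal at $\zeta$, scaled to have unit $\ell_{r^*}$ norm, is
$$n_r(\zeta)_i=\operatorname{sign}(\zeta_i)|\zeta_i|^{r-1}\quad(r<\infty),\qquad n_\infty(\zeta)=\operatorname{sign}(\zeta_J)e_J,$$
where $J$ is the almost surely unique index with $|\zeta_J|=1$. For a function $f$, a point $x$ and a width $h>0$, the gradient estimate is
$$g=\Delta(\zeta)\,n_r(\zeta),\qquad \Delta(z)=\frac d{2h}\big(f(x+hz)-f(x-hz)\big).\tag{1}$$

### 2.2 Algorithm and upper bound

Let $V\colon\Theta\to[0,\infty)$ be lower semicontinuous and $1$-strongly convex for $\|\cdot\|_p$, with $R^2=\sup_\Theta V<\infty$. Take positive widths with $\sum_th_t\le R/d$.

**Definition (Algorithm).** Start at the minimiser $x_1$ of $V$. In round $t$, form $g_t$ by (1) from $f_t,x_t,h_t$ and a fresh direction $\zeta_t$. Set $Y_t=\sum_{s\le t}\|g_s\|_{p^*}^2$, and let $x_{t+1}$ be a measurably chosen minimiser over $\Theta$ of
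$$\Phi_t(u)=\sum_{s\le t}\langle g_s,u\rangle+\frac{\sqrt{2.75\,Y_t}}{R}\,V(u).$$

This is the scale-free FTRL of Orabona and Pál (2018). To state its guarantee, fix $\delta\in(0,1)$ and put
$$\Lambda_n=2\log\log(e^e+n)+\log(4/\delta),\qquad\theta=(1/q-1/2)_+.$$
Let $\gamma_\infty=1/(q\vee2)$. For $r<\infty$, let $\gamma_r=(1/p-1/r)_+$ and
$$A=\begin{cases}(10r\log d)^{1/r^*},&p=1,\\ \big(1+(r-1)(p^*\vee4)\big)^{1/r^*},&p>1.\end{cases}$$

For finite $r$, JEA express their bound through any constants $C_r,c_r$ such that
$$\mathbb P\{|\phi(\zeta)-\mathbb E\phi(\zeta)|>u\}\le C_r\exp\{-(d^{1/r}u)^{r\wedge2}/c_r\}\tag{2}$$
for all $u>0$ and all $\phi$ that are $1$-Lipschitz for $\|\cdot\|_2$. Their variance proxy is
$$\sqrt{\nu_r}=4C_r^{1/4}c_r^{1/(r\wedge2)}\,\omega AL\,d^{1/p^*+\theta}\quad(r<\infty),\qquad\sqrt{\nu_\infty}=\sqrt2\,Ld^{1+\theta},$$
where $\omega=1$ if $p=1$ and $\omega=(1+r)^{1/4}$ otherwise.

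**Theorem 1 (Upper bound of JEA).** *With probability at least $1-\delta$, for all $n\ge1$,*
$$R_n\le22R\sqrt{\nu_r}\Big(\sqrt{n\Lambda_n}+11d^{\gamma_r}\log(32n/\delta)^{3/2}\Big).$$

We deduce this from a sharper statement, whose proof makes no use of (2).

**Definition (Oscillation constant).** Let $\kappa=\kappa(r,d)$ be the least number such that
$$\sqrt{\mathbb E\,\phi(\zeta)^{2k}}\le k!\,(\kappa d^{-1/r})^k$$
for every integer $k\ge2$ and every odd function $\phi$ on $\mathbb R^d$ that is $1$-Lipschitz for $\|\cdot\|_2$.

**Theorem 2 (Explicit upper bound).** *We have $\kappa\le9$ for $r<\infty$, and $\kappa\le1.1$ for $r=\infty$. With probability at least $1-\delta$, for all $n\ge1$,*
$$R_n\le\begin{cases}\kappa LR\,d^{1/p^*+\theta}\big(24A\sqrt{n\Lambda_n}+9d^{\gamma_r}\Lambda_n\big),&r<\infty,\\[2pt] \kappa LR\,d^{1+\theta}\big(24\sqrt{n\Lambda_n}+9\Lambda_n\big),&r=\infty.\end{cases}$$

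Inequality (2) enters only in Section 3.3, where we rewrite Theorem 2 in terms of $C_r$ and $c_r$.

**Comparing the two proofs.** We retain the regret decomposition of JEA, and their Cauchy–Schwarz separation of the finite difference from the normal. The technical steps differ as follows.

1. JEA bound the finite difference by citing (2), and treat the cube face by face. Lemma 6 proves what is needed for every $r$.
2. They bound the normal through beta tails, stochastic domination and gamma ratios. Lemma 7 uses one moment estimate, with two choices of exponent.
3. They control $Y_n$ by truncation, Freedman's inequality and union bounds over rounds, and cite a time-uniform theorem for the noise. Proposition 5 replaces both arguments.
4. They cite the FTRL regret bound. We prove it in a few lines, with constant $5$ in place of $13.3$.

## 3 Proof of the upper bound

The geometry enters through one moment estimate.

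**Proposition 3 (Gradient moments).** *There are constants $0<\sigma\le c$ such that, for every $f$ that is $L$-Lipschitz for $\|\cdot\|_q$ and every $x$ and $h$, the estimate (1) satisfies*
$$\mathbb E\|g\|_{p^*}^k\le k!\,\sigma^2c^{k-2},\qquad k=2,3,\dots$$
*For $r<\infty$, we have $\sigma\le\kappa ALd^{1/p^*+\theta}$ and $c\le\kappa Ld^{1/p^*+\theta+\gamma_r}$. For $r=\infty$, we have $\sigma=c=\kappa Ld^{1+\theta}$.*

We first derive the regret bound from this estimate. Section 3.2 then treats the estimate itself and the numerical bounds on $\kappa$.

### 3.1 Proof of Theorem 2, regret upper bound

Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds, and set
$$X_t=\|g_t\|_{p^*},\qquad\xi_t=\langle g_t,u^\star-x_t\rangle/R,\qquad M_n=\sum_{t=1}^n(\xi_t-\mathbb E_{t-1}\xi_t).$$
Conditioning on $f_t$ as well as the past, Proposition 3 gives $\mathbb E_{t-1}X_t^k\le k!\,\sigma^2c^{k-2}$. For $x,u\in\Theta$, strong convexity gives
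$$0\le V\big(\tfrac{x+u}2\big)\le R^2-\|x-u\|_p^2/8.$$
Thus $\Theta$ has $\ell_p$ diameter at most $3R$, and $|\xi_t|\le3X_t$.

**Proposition 4 (Regret decomposition).** *For all $n\ge1$, we have $R_n\le R\,(L+5\sqrt{Y_n}+M_n)$.*

*Proof.* We begin with the standard smoothing identity. Let $v(z)$ be the Euclidean outer unit normal to $B_r^d$. The cone measure has density $\langle z,v(z)\rangle/(d\operatorname{vol}B_r^d)$ with respect to surface measure, and $n_r(z)=v(z)/\langle z,v(z)\rangle$ almost everywhere. The divergence theorem for Lipschitz functions and the symmetry $\zeta\mapsto-\zeta$ therefore give
$$\mathbb E\,\nabla f(x+hU)=\frac dh\,\mathbb E[f(x+h\zeta)n_r(\zeta)]=\mathbb Eg.\tag{3}$$
Average over $f_t$ and apply (3) to $F$, which is convex and $L$-Lipschitz. Since $\mathbb EU=0$ and $\|U\|_q\le d$,
$$\langle\mathbb E_{t-1}g_t,x_t-u^\star\rangle\ge\mathbb E_U\big[F(x_t+h_tU)-F(u^\star+h_tU)\big]\ge F(x_t)-F(u^\star)-Ldh_t.$$
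Summing gives
$$R_n\le LR+RM_n+\sum_{t\le n}\langle g_t,x_t-u^\star\rangle.$$

To bound the last sum, write $\|x_{t+1}-x_t\|_p=3Rz$ with $z\in[0,1]$, and set $\Phi_0=0$ and $Y_0=0$. The point $x_t$ minimises $\Phi_{t-1}$, which is $(\sqrt{Y_{t-1}}/R)$-strongly convex. Hence
$$\min\Phi_t\ge\Phi_{t-1}(x_{t+1})+\langle g_t,x_{t+1}\rangle\ge\min\Phi_{t-1}+\langle g_t,x_t\rangle-3R\big(X_tz-\sqrt{Y_{t-1}}\,z^2\big).$$
As $z^2+(1-z^2)^2\le1$, Cauchy–Schwarz gives $X_tz+\sqrt{Y_{t-1}}(1-z^2)\le\sqrt{Y_t}$. The last bracket is thus at most $\sqrt{Y_t}-\sqrt{Y_{t-1}}$. Telescoping and using $\min\Phi_n\le\Phi_n(u^\star)$,
$$\sum_{t\le n}\langle g_t,x_t-u^\star\rangle\le(\sqrt{2.75}+3)R\sqrt{Y_n}\le5R\sqrt{Y_n}.\qquad\square$$

The two random terms in the decomposition can be controlled at once.

**Proposition 5 (Joint control of $Y_n$ and $M_n$).** *With probability at least $1-\delta$, for all $n\ge1$,*
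$$5\sqrt{Y_n}+M_n\le24\sigma\sqrt{n\Lambda_n}+8c\Lambda_n.$$

*Proof of Theorem 2.* For $f(x)=L\langle e_1,x\rangle$, identity (3) reads $\mathbb Eg=Le_1$. Proposition 3 then gives $L\le\sqrt2\,\sigma\le c\Lambda_n$. By Propositions 4 and 5, with probability at least $1-\delta$,
$$R_n\le R\big(24\sigma\sqrt{n\Lambda_n}+9c\Lambda_n\big)\quad\text{for all }n\ge1.$$
Now substitute the bounds on $\sigma$ and $c$. The bounds on $\kappa$ are Lemma 6 below. $\square$

The apparent obstacle in Proposition 5 is that our moment bound gives no exponential moment of $X_t^2$. However, the regret involves only the square root of $Y_n$, to which a large $X_t$ contributes linearly. We exploit this with an $\ell_1+\ell_2$ splitting, of the kind familiar from Talagrand (1991). The union bound over geometric epochs is standard; see Howard et al. (2021).

*Proof of Proposition 5.* Fix $b>0$ and $\ell\ge2$, and let $W_t=\min\{X_t,X_t^2/(4b)\}$. Since $\sqrt y\le b+y/(4b)$,
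$$\sqrt{Y_n}\le\Big(\sum_{t\le n:\,X_t\le4b}X_t^2\Big)^{1/2}+\sum_{t\le n:\,X_t>4b}X_t\le b+\sum_{t\le n}W_t.$$
Put $Z_t=\xi_t+5W_t$, so that $|Z_t|\le8X_t$. As $\mathbb E_{t-1}W_t\le\sigma^2/(2b)$,
$$5\sqrt{Y_n}+M_n\le5b+\frac{5n\sigma^2}{2b}+\sum_{t\le n}(Z_t-\mathbb E_{t-1}Z_t).\tag{4}$$
With $\lambda=1/(8(b+c))$, expanding the exponential gives
$$\mathbb E_{t-1}e^{\lambda Z_t}\le1+\lambda\mathbb E_{t-1}Z_t+\sum_{k\ge2}\frac{\sigma^2c^{k-2}}{(b+c)^k}=1+\lambda\Big(\mathbb E_{t-1}Z_t+\frac{8\sigma^2}b\Big).$$
Thus $\exp\{\lambda\sum_{t\le n}(Z_t-\mathbb E_{t-1}Z_t-8\sigma^2/b)\}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, the probability that it ever exceeds $e^\ell$ is at most $e^{-\ell}$. Outside that event, (4) and $5+8\ell\le10.5\,\ell$ give
$$5\sqrt{Y_n}+M_n\le10.5\Big(\frac{n\sigma^2}b+b\ell\Big)+8c\ell\quad\text{for all }n\ge1.\tag{5}$$

Apply (5) with $\ell_j=\Lambda_{e^j}$ and $b_j=\sigma\sqrt{e^j/\ell_j}$ for $j=0,1,\dots$ The failure probabilities sum to at most $\frac\delta4\sum_{j\ge0}(j\vee1)^{-2}<\delta$. If $e^j\le n<e^{j+1}$, then $\ell_j\le\Lambda_n$ and
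$$\frac{n\sigma^2}{b_j}+b_j\ell_j=\sigma\sqrt{n\ell_j}\Big(\sqrt{n/e^j}+\sqrt{e^j/n}\Big)\le(e^{1/2}+e^{-1/2})\,\sigma\sqrt{n\Lambda_n}.$$
Finally, $10.5\,(e^{1/2}+e^{-1/2})<24$. $\square$

### 3.2 Proof of Proposition 3, gradient moment bound

We need one lemma for each factor in (1). Write $N=\|n_r(\zeta)\|_{p^*}$, and let $\|\cdot\|_{L^m}$ denote the $L^m$ norm of a random variable.

**Lemma 6 (Odd Lipschitz functions).** *We have $\kappa\le9$ for $r<\infty$, and $\kappa\le1.1$ for $r=\infty$.*

**Lemma 7 (Normal vector).** *For $r<\infty$, we have $\|N\|_{L^4}\le Ad^{1/r-1/p}$ and $\|N\|_{L^\infty}\le d^{1/r-1/p+\gamma_r}$.*

Both follow by multiplying $\zeta$ by an independent radius that makes its coordinates independent. The proofs are in Appendix A.

*Proof of Proposition 3.* The function $\Delta$ is odd, and
$$|\Delta(z)-\Delta(z')|\le dL\|z-z'\|_q\le Ld^{1+\theta}\|z-z'\|_2.$$
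Put $a=\kappa Ld^{1+\theta-1/r}$. By Cauchy–Schwarz and the definition of $\kappa$,
$$\mathbb E\|g\|_{p^*}^k=\mathbb E\big[|\Delta(\zeta)|^kN^k\big]\le k!\,a^k\,\|N\|_{L^4}^2\,\|N\|_{L^\infty}^{k-2}.$$
Take $\sigma=a\|N\|_{L^4}$ and $c=a\|N\|_{L^\infty}$. The stated bounds follow from Lemma 7 when $r<\infty$, and from $N=1$ when $r=\infty$. $\square$

### 3.3 On the constants $C_r$ and $c_r$: proof of Theorem 1

Let $r<\infty$, let $C_r,c_r$ satisfy (2), and put $\alpha=r\wedge2$ and $\tau=c_r^{1/\alpha}d^{-1/r}$. Taking $\phi(z)=z_1$ and $u\downarrow0$ in (2) shows that $C_r\ge1$. An odd $1$-Lipschitz $\phi$ has mean zero, so integrating (2) gives
$$\mathbb E\,\phi(\zeta)^{2k}\le C_r\tau^{2k}\,\Gamma(1+2k/\alpha)\le C_r\tau^{2k}(2k)!\le C_r(2\tau)^{2k}(k!)^2.$$
Since only $k\ge2$ is required, $\kappa\le2C_r^{1/4}c_r^{1/\alpha}$. Hence $\kappa ALd^{1/p^*+\theta}\le\frac12\sqrt{\nu_r}$, where $A\ge1$.

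For $r=\infty$, the bound $\kappa\le1.1$ gives $\kappa Ld^{1+\theta}\le0.8\sqrt{\nu_\infty}$.

In both cases, Theorem 2 shows that with probability at least $1-\delta$, for all $n\ge1$,
$$R_n\le R\sqrt{\nu_r}\big(20\sqrt{n\Lambda_n}+8d^{\gamma_r}\Lambda_n\big).$$
This implies Theorem 1, because $\Lambda_n\le3\log(32n/\delta)\le3\log(32n/\delta)^{3/2}$. $\square$

## Appendix A. Moment bounds under the cone measure

For $r<\infty$, let $G\in\mathbb R^d$ have independent coordinates with density proportional to
$$w(t)=e^{-(d+1)|t|^r/r}.$$
For $r=\infty$, let $G$ be uniform on $[-1,1]^d$. In either case the density of $G$ depends only on $\rho=\|G\|_r$. Polar integration then gives $G=\rho\zeta$, where $\zeta$ has the cone measure and is independent of $\rho$. This is the representation of Schechtman and Zinn (1990) and Rachev and Rüschendorf (1991).

The density of $\rho$ is proportional to $t^{d-1}w(t)$ on $(0,\infty)$ when $r<\infty$, and to $t^{d-1}$ on $(0,1)$ when $r=\infty$. For $r<\infty$ and $u\ge0$, integration by parts gives
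$$\mathbb E\rho^{u+r}=\frac{d+u}{d+1}\,\mathbb E\rho^u,\qquad\mathbb E|G_1|^{u+r}=\frac{1+u}{d+1}\,\mathbb E|G_1|^u.\tag{6}$$

### A.1 Odd Lipschitz functions

The comparison of $\phi(\zeta)$ with $\phi(G)$ appears in Schechtman (2000), and Akhavan et al. (2022) obtained an explicit variance bound for $r=1$. Here we average over $\rho$ *before* taking moments, so that no tail estimate for the radius is needed. The first two steps are classical. The integration by parts follows Bobkov and Ledoux (1997), and the passage from a Poincaré inequality to tails and moments goes back to Gromov and Milman (1983) and Aida and Stroock (1994).

*Proof of Lemma 6.*

**Step 1: a Poincaré inequality for $G$.** Let $P=3d^{-1/r}$ for $r<\infty$, and $P=2/\pi$ for $r=\infty$. We claim that every locally Lipschitz $\psi$ whose gradient has polynomial growth satisfies
$$\operatorname{Var}\psi(G)\le P^2\,\mathbb E\|\nabla\psi(G)\|_2^2.\tag{7}$$
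The Efron–Stein inequality states that $\operatorname{Var}\psi(G)\le\sum_i\mathbb E\operatorname{Var}(\psi(G)\mid(G_j)_{j\ne i})$, so it suffices to treat functions of one coordinate. For $r=\infty$, that case is Wirtinger's inequality on $[-1,1]$.

For $r<\infty$, let
$$I=\int_0^\infty w=\Big(\frac r{d+1}\Big)^{1/r}\Gamma(1+1/r)\le e^{1/e}d^{-1/r}\le P/2.$$
Since $w(u+t)\le w(u)w(t)$ for $u,t\ge0$, we have $\int_u^\infty w\le Iw(u)$. We may assume $\psi(0)=0$, and then
$$\int_0^\infty\psi^2w\le\int_0^\infty2|\psi(u)\psi'(u)|\Big(\int_u^\infty w\Big)\,du\le P\int_0^\infty|\psi\psi'|\,w.$$
The same holds on the negative half-line. Adding the two and applying Cauchy–Schwarz gives $\mathbb E\psi(G_1)^2\le P^2\,\mathbb E\psi'(G_1)^2$, which proves (7).

**Step 2: moments of $\phi(G)$.** Let $\phi$ be odd and $1$-Lipschitz. For $k\ge1$, the function $\phi|\phi|^{k-1}$ is odd and so has mean zero. Applying (7) to it gives $\mathbb E\phi(G)^{2k}\le k^2P^2\,\mathbb E\phi(G)^{2k-2}$. By induction,
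$$\|\phi(G)\|_{L^{2k}}\le(k!)^{1/k}P.\tag{8}$$
In particular, (8) applies to $G_1$. Since $(\|G\|_2^2/d)^k\le\frac1d\sum_iG_i^{2k}$, the same bound holds for $\|G\|_2/\sqrt d$.

**Step 3: averaging over the radius.** The Lipschitz property gives
$$|\phi(\zeta)|\le|\phi(G)|+|\rho-1|\,\|\zeta\|_2.$$
Take expectations given $\zeta$, and note that $\mathbb E[\|G\|_2\mid\zeta]=\|\zeta\|_2\,\mathbb E\rho$. We obtain
$$|\phi(\zeta)|\le\mathbb E\Big[\,|\phi(G)|+\varepsilon\,\frac{\|G\|_2}{\sqrt d}\;\Big|\;\zeta\Big],\qquad\varepsilon=\frac{\sqrt d\;\mathbb E|\rho-1|}{\mathbb E\rho}.$$
Conditional expectation is a contraction on $L^{2k}$, so Step 2 yields $\|\phi(\zeta)\|_{L^{2k}}\le(1+\varepsilon)(k!)^{1/k}P$. That is,
$$\kappa\le(1+\varepsilon)Pd^{1/r}.$$

For $r<\infty$, taking $u=0$ and $u=1$ in (6) gives
$$\mathbb E(\rho-1)^2\le\mathbb E\big[(\rho-1)(\rho^r-1)\big]=\frac1{d+1}.$$
Using $\mathbb E\rho\ge1-\mathbb E|\rho-1|$ and $d\ge2$, we find $\varepsilon\le\sqrt d/(\sqrt{d+1}-1)\le2$. Hence $\kappa\le9$.

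For $r=\infty$, we have $\rho\le1$ and $\mathbb E\rho=d/(d+1)$. Thus $\varepsilon=d^{-1/2}$, and $\kappa\le(1+2^{-1/2})\,2/\pi<1.1$. $\square$

### A.2 The normal vector

Independence of the radius also gives the coordinate moments, as in Barthe et al. (2005).

*Proof of Lemma 7.* Since $\|n_r(\zeta)\|_{r^*}=1$, we have $N\le d^{(1/r-1/p)_+}=d^{1/r-1/p+\gamma_r}$. This proves the second claim. It also proves the first when $r=1$, where $\gamma_1=0$ and $A=1$.

Let $r>1$. For $u>0$, put $j=\lceil u/r\rceil$. From $G_1=\rho\zeta_1$ and (6),
$$\mathbb E|\zeta_1|^{jr}=\frac{\mathbb E|G_1|^{jr}}{\mathbb E\rho^{jr}}=\prod_{i=0}^{j-1}\frac{1+ir}{d+ir}\le\Big(\frac{1+u}d\Big)^j.$$
As $u\le jr$, it follows that $\|\zeta_1\|_{L^u}\le((1+u)/d)^{1/r}$. For any $m\ge4$, comparing the $\ell_{p^*}$ and $\ell_m$ norms and taking $u=(r-1)m$ gives
$$\|N\|_{L^4}\le d^{(1/p^*-1/m)_+}\big(d\,\mathbb E|\zeta_1|^{(r-1)m}\big)^{1/m}\le d^{1/(p^*\wedge m)}\Big(\frac{1+(r-1)m}d\Big)^{1/r^*}.$$
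For $p>1$, take $m=p^*\vee4$, for which the right-hand side equals $Ad^{1/r-1/p}$. For $p=1$, take $m=6r^*\log d\ge4$. The right-hand side is then
$$\big(e^{1/6}(1+6r\log d)/d\big)^{1/r^*}\le(10r\log d/d)^{1/r^*}=Ad^{1/r-1}.\qquad\square$$
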